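# Stationary Self-Exciting Processes with Very Sparse Kernels: The Recovery Threshold Falls in Steps as the Memory Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak an $s$-sparse kernel of a linear self-exciting binary process with $p$ lags can be and still be recovered, to a fixed relative accuracy, from a stationary record of length $p+n$. Existing guarantees place this threshold at squared norm $s\log p/n$. Let $p=n^\gamma$, let $s$ be a sufficiently small power of $n$, and let the baseline rate be known. We show that, up to logarithmic factors, the threshold is $s/n$ for $1\le\gamma<4$, and is $s^{1/j}/n$ for $2j<\gamma<2j+2$ and every integer $j\ge2$. The latter upper bound excludes finitely many irrational baseline rates for each $j$. Thus the compressed sensing rate is nearly optimal until $p$ approaches $n^4$, and afterwards kernels polynomially below that rate become recoverable. The gain comes from higher-order statistics of the first $p$ samples, and its limit is set by Sidon sets.

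## I. Introduction

Self-exciting generalized linear models describe a spike train by regressing each bin on the $p$ bins before it. Kazemipour, Wu and Babadi [1] brought these models into compressed sensing. They observe $n+p$ bins of a stationary process, use the last $n\ll p$ as responses, and bound the squared error of $\ell_1$-regularized maximum likelihood by $O(s\log p/n)$ for an $s$-sparse kernel. Their sampling condition is $n\gtrsim s^{2/3}p^{2/3}\log p$.

Later work has weakened the sampling condition while keeping the rate. Pandit et al. [2] obtain that rate with $n$ logarithmic in $p$, under additional conditions on the kernel and link. For linear autoregressions, [3] shows that it is minimax when $s\lesssim n/\sqrt{p\log p}$ and $s\lesssim\sqrt{n/\log p}$, a range in which $p\lesssim n^2$. Lower bounds are also known for lag selection in sparse Markov models [4] and for recovery of Hawkes networks [5].

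The estimators in [1]–[3] use the first $p$ samples only as covariates. In a stationary record, however, these samples were generated by the unknown kernel. A lag close to $p$ connects them to spikes that occurred before recording began, and each such unobserved spike leaves a shifted copy of the kernel in the data. In this paper we determine how much these copies lower the recovery threshold when $s$ is a small power of $n$. Up to logarithmic factors, they give nothing until $p$ approaches $n^4$. Beyond that point, for all but exceptional baseline rates, $s$ is replaced by $\sqrt s$, then by $s^{1/3}$ beyond $n^6$, and so on. Both the upper and the lower bounds concern all $s$-sparse kernels admitted in [1]. We are not aware of an earlier result showing any of these transitions.

Our proofs draw on ideas from other problems. Higher-order cumulants are a classical tool for blind deconvolution [6], and semi-blind equalizers combine them with pilot symbols [7]. In multi-reference alignment, Bandeira, Rigollet and Weed [8] construct signals with matching moments by restricting their Fourier support; see also [9]. Our lower bound applies that device to Bose–Chowla sets [10]. The main new ingredient is a converse, which bounds the metric entropy of any set of weak sparse kernels with matching moments.

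Section II formulates the problem. Section III describes the estimator and states the results, and Section IV lists open questions. The proofs are in Appendices A–C.

## II. Preliminaries and Problem Formulation

Vectors are treated as sequences on $\mathbb Z$, extended by zero, and $*$ denotes convolution. The *span* of a finite set or tuple of integers is its maximum minus its minimum.

The canonical self-exciting process of [1] is the stationary binary process with spiking probability
$$\lambda_t=\mathbb P(x_t=1\mid x_u,\ u<t)=\mu+\sum_{k=1}^p\theta_kx_{t-k}.$$
Fix $0<\pi_{\min}<\mu<\pi_{\max}<1/2$, with $\mu$ known. Let $\Theta_s$ consist of the kernels with at most $s$ nonzero entries whose positive and negative parts satisfy
$$\mu-\|\theta^-\|_1\ge\pi_{\min},\qquad \mu+\|\theta^+\|_1\le\pi_{\max}.$$
In particular, $\|\theta\|_1<1/2$. We observe $x_{-p+1},\dots,x_n$, and call $x_{-p+1},\dots,x_0$ the *initial segment*.

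For $0\le\varepsilon\le1/2$, the *recovery threshold* $\mathcal R_\varepsilon(n,p,s)$ is the infimum of all $R\ge0$ for which some estimator satisfies
$$\inf_{\theta\in\Theta_s}\mathbb P_\theta\big(\|\widehat\theta-\theta\|_2\le\varepsilon\|\theta\|_2+R\big)\ge\tfrac34 .$$
For $\varepsilon>0$, kernels of norm well above $\mathcal R_\varepsilon/\varepsilon$ can be recovered with relative error about $\varepsilon$. The usual minimax error is $\mathcal R_0\ge\mathcal R_\varepsilon$.

Let $\kappa_r$ be the $r$th cumulant of a Bernoulli$(\mu)$ variable. For $r\ge2$,
$$\kappa_r=\mu(1-\mu)^{r-1}E_{r-1}\big(-\mu/(1-\mu)\big),$$
where $E_{r-1}$ is the Eulerian polynomial. It has integer coefficients, and its leading and constant coefficients are $1$. Hence $\kappa_r$ vanishes for only finitely many $\mu\in(0,1/2)$, none of them rational.

Constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $j,\mu,\pi_{\min},\pi_{\max}$ unless stated otherwise.

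## III. Theoretical Results

### A. Moment-Pruned Least Squares Estimation

Fix $j\ge1$ and $\varepsilon>0$. Set
$$\ell=s\log p,\qquad H=(s^{1/j}+\log p)\log p,\qquad M=\lfloor p/\ell^4\rfloor,\qquad \eta=5j^{3/2}\sqrt{\frac{\log p}{M}}.$$
A *pattern* is a nonempty set $T$ of at most $2j$ integers with span at most $p-M$, taken up to translation. Its moment is $\mathbb E_\theta\prod_{t\in T}x_t$. Its empirical moment is the average of this product over the translates of $T$ in the initial segment, of which there are at least $M$.

Let $\varepsilon_1$ be a small constant multiple of $\varepsilon$, let $C_1$ be a large constant depending on $\varepsilon$, and put $\rho_i=2^iC_1\sqrt{H/n}$. The estimator has four steps.

1. Divide $\Theta_s$ into shells $\mathcal S_0=\{\|\theta\|_2\le\rho_0\}$ and $\mathcal S_i=\{\rho_{i-1}<\|\theta\|_2\le\rho_i\}$ for $i\ge1$.
2. If $\rho_i<C_1\sqrt{\ell/n}$, delete from $\mathcal S_i$ every kernel for which some pattern moment differs from its empirical value by more than $\eta$.
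3. Choose a smallest $\varepsilon_1\rho_i$-net $\mathcal N_i$ within what remains of $\mathcal S_i$.
4. Let $\bar x$ be the mean of the initial segment, put $z_t=x_t-\bar x$, and return
$$\widehat\theta\in\arg\min_{\vartheta\in\bigcup_i\mathcal N_i}\mathfrak L(\vartheta),\qquad \mathfrak L(\vartheta)=\frac1n\sum_{t=1}^n\big(z_t-(\vartheta*z)_t\big)^2 .\tag{1}$$

If the list is empty, return $0$. The list depends only on the initial segment. For $j=1$, nothing is deleted.

### B. Theoretical Guarantees

The first theorem limits every estimator, including those that use the exact stationary likelihood.

**Theorem 1.** *For each $j\ge1$ there are $c,C>0$ with the following property. Suppose that*
$$s\ge C\log n,\qquad n\le p\le c\,(n/s^5)^{2j+2}.$$
*For every estimator there is a $\theta\in\Theta_s$, supported on the last $s$ lags, such that*
$$\|\theta\|_2^2\ge\frac cn\Big(\frac{s}{\log n}\Big)^{1/j},\qquad \mathbb P_\theta\Big(\|\widehat\theta-\theta\|_2>\tfrac34\|\theta\|_2\Big)>\tfrac14 .$$
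*Consequently, $n\mathcal R_\varepsilon^2\ge(c/16)(s/\log n)^{1/j}$ for all $0\le\varepsilon\le1/2$.*

The second theorem attains this limit up to logarithmic factors.

**Theorem 2.** *Let $j\ge2$, $0<\varepsilon\le1/2$ and $\kappa_4\kappa_{2j}\ne0$. There is a constant $C$, depending also on $\varepsilon$, such that if*
$$n\ge C\ell^{6j+13},\qquad p\ge n^{2j}\ell^{6j+13},$$
*then for every $\theta\in\Theta_s$ the estimator (1) satisfies*
$$\|\widehat\theta-\theta\|_2\le\varepsilon\|\theta\|_2+C\sqrt{\frac{(s^{1/j}+\log p)\log p}{n}}$$
*with probability at least $1-C/p$. For $j=1$, the same bound holds whenever $p\ge n\ge C\ell^{19}$, with no condition on the cumulants.*

**Corollary 1.** *Fix $\gamma\ge1$ with $\gamma\notin\{4,6,8,\dots\}$, and put $j=\max(1,\lfloor\gamma/2\rfloor)$. If $j\ge2$, assume $\kappa_4\kappa_{2j}\ne0$. There is an $\alpha_0(\gamma)>0$ such that, for $p=\lceil n^\gamma\rceil$, $s=\lceil n^\alpha\rceil$, fixed $0<\alpha<\alpha_0$, fixed $0<\varepsilon\le1/2$ and all large $n$,*
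$$\frac cn\Big(\frac{s}{\log n}\Big)^{1/j}\le\mathcal R_\varepsilon^2(n,p,s)\le C_\varepsilon\frac{s^{1/j}\log n}{n}.$$

***Remarks.*** The sampling condition of [1] requires $p\lesssim n^{3/2}$. For the sparsities in Corollary 1, Theorem 1 with $j=1$ and $\varepsilon=0$ shows that its error rate cannot be improved by more than logarithmic factors in the much larger range $\gamma<4$.

For $\gamma>4$, consider kernels with $s^{1/j}\log n\ll n\|\theta\|_2^2\ll s$. An error bound of $\sqrt{s\log p/n}$ is then worse than that of the zero estimator, whereas Theorem 2 gives arbitrarily small relative error.

Stationarity of the initial segment is essential. If its law does not depend on $\theta$, then $\mathcal R_\varepsilon^2\ge cs/n$ for all $s\le\sqrt n$ and $p\ge s$, as noted after the proof of Theorem 1.

***Proof Sketches of Theorems 1 and 2.*** To leading order, the $r$th cumulants of the initial segment see the longest lags through the autocorrelation
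$$A_r(v)(t_1,\dots,t_r)=\sum_{u\in\mathbb Z}\prod_{l=1}^r v_{t_l+u}.\tag{2}$$
For coefficients of size about $n^{-1/2}$, this becomes visible when $p$ is about $n^r$. On $s$ consecutive lags one can place about $s^{1/j}$ sinusoids whose frequencies satisfy no nontrivial additive relation with at most $2j+1$ terms. Their signs have almost no effect on $A_1,\dots,A_{2j+1}$, which gives Theorem 1.

For Theorem 2 we show that no substantially larger family can hide in this way. Binary data do not reveal (2) at repeated times, and short lags contribute terms of the same order as (2). We first use fourth cumulants to confine the Fourier magnitudes to a short list. A positivity argument at order $2j$ then bounds the remaining entropy.

## IV. Conclusion and Future Work

For small polynomial sparsity, we have determined the recovery threshold up to logarithmic factors, apart from the transition exponents and exceptional baseline rates. Three questions remain. First, Theorem 2 contains the term $\varepsilon\|\theta\|_2$, so we do not determine the purely additive error $\mathcal R_0$ for $\gamma>4$. Second, the transitions are located only up to powers of $s\log p$, which we have not optimized. Third, the estimator uses exhaustive search, and we do not know whether a polynomial-time method can match it.

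## Appendix A: Proofs of Main Theorems

### A. Roadmap of the Proofs

Theorem 1 uses only the elementary Proposition 1. Theorem 2 also uses an entropy bound, Lemma 1. Both auxiliary results are proved in Appendix B. The proof of Lemma 1 starts from a cumulant expansion, Proposition 2, which is proved in Appendix C.

### B. Preliminaries and Notation

Write $\xi_t=x_t-\lambda_t$ for the innovations and $\widetilde v(\omega)=\sum_kv_ke^{\mathrm i\omega k}$ for the Fourier transform. Integrals over the circle use normalized measure.

**Proposition 1.** *Let $\theta\in\Theta_s$.*

*(i) The mean is $\pi_\star=\mu/(1-\sum_k\theta_k)$, and $|\pi_\star-\mu|\le\|\theta\|_1$. The covariance matrix of any block of the process has eigenvalues in $[c,C]$.*

*(ii) If $|T|\le r$, the average of $\prod_{t\in T}x_t$ over $N$ consecutive translates deviates from its mean by more than $u$ with probability at most $2\exp(-Nu^2/(2r^2))$.*

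**Lemma 1** (Entropy of kernels with matching moments). *Let $j\ge2$, $\kappa_4\kappa_{2j}\neq0$ and $0<\varepsilon_1<1$. Suppose that $p\ge\ell^5$ and*
$$\zeta:=\rho+\eta\rho^{-2j}\le s^{-(3j+4)}.$$
*Let $\mathcal C\subset\Theta_s\cap\{\|\theta\|_2\le\rho\}$, and suppose that every pattern moment varies by at most $2\eta$ over $\mathcal C$. Then $\mathcal C$ is a union of at most $\exp(C_2H)$ sets of diameter at most $\varepsilon_1\rho$, where $C_2$ depends also on $\varepsilon_1$.*

### C. Proof of Theorem 1

Put $\delta=\sqrt{s^3/n}$, $G_0=4j+4$ and $R=G_0s$. The hypothesis reads
$$p(s\delta)^{4j+4}\le c.\tag{3}$$
For small $c$, it implies that $n$ is large, $R\delta$ is small, $s\le n^{1/5}$ and $R<p$.

**Step 1: The kernels.** The Bose–Chowla theorem [10] gives, for each prime $D$, integers $d_1,\dots,d_D\in[1,D^j]$ such that different multisets of $j$ indices have different sums. For $j=1$, take $d_i=i$. Set
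$$N=2(2j+1)(2j+2)D^j,\qquad \omega_i=\frac{2\pi}{N}\big((2j+1)D^j+d_i\big).$$
Call a signed sum of at most $2j+1$ of these frequencies *trivial* if each index occurs equally often with the two signs. Every nontrivial sum $\Omega$ satisfies $2\pi/N\le|\Omega|\le\pi$. Indeed, the common offset prevents cancellation when the numbers of plus and minus signs differ, and the choice of the $d_i$ prevents it when they agree.

Let $G=\lceil C_3\log n\rceil$ with $C_3$ large, and let $B=(2j+1)N$. By Bertrand's postulate we may choose $D\ge c(s/\log n)^{1/j}$ with $GB\le s$. Let $\varphi$ be the $G$-fold convolution of the uniform distribution on $B$ consecutive integers, translated into $(p-s,p]$. Then $|\widetilde\varphi|\le1$, and $|\widetilde\varphi(\omega)|\le2^{-G}$ for $2\pi/B\le|\omega|\le\pi$. For nontrivial $\Omega$ and $1\le r\le2j+1$, it follows that
$$\Big|\sum_ue^{\mathrm i\Omega u}\prod_{l=1}^r\varphi_{t_l+u}\Big|\le2^{-G}.\tag{4}$$
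To see this, write the sum as a convolution of $r$ Fourier transforms. At least one argument is at distance at least $2\pi/B$ from $2\pi\mathbb Z$.

With $\beta^2=c_1/n$ and $c_1$ small, define
$$f_i(k)=\beta\,\frac{\varphi_k\cos(\omega_ik)}{\|\varphi\|_2},\qquad \theta^\sigma=\sum_{i=1}^D\sigma_if_i,\qquad\sigma\in\{\pm1\}^D.$$
Since $\|\varphi\|_2^{-2}\le s$, we have $\|\theta^\sigma\|_1\le\beta D\sqrt s\le\delta$, so $\theta^\sigma\in\Theta_s$. By (4), $|\sum_kf_i(k)|\le\beta$ and the Gram matrix of the $f_i$ has eigenvalues in $[\beta^2/4,\beta^2]$. In particular, $\|\theta^\sigma\|_2\ge\beta\sqrt D/2$.

Expand the cosines in $A_r(\theta^\sigma)$. Terms with trivial frequency sums do not depend on $\sigma$, and (4) bounds the others. Thus
$$\|A_r(\theta^\sigma)-A_r(\theta^{\sigma'})\|_\infty\le2^{1-G}\qquad(r\le2j+1).\tag{5}$$

**Step 2: A finite-range approximation.** For $\theta=\theta^\sigma$, put $y^{(0)}\equiv0$. Given the earlier generations, let the $y^{(g+1)}_t$, $t\in\mathbb Z$, be independent Bernoulli variables with means $\mu+(\theta*y^{(g)})_t$. Write $y=y^{(G_0)}$. This process is stationary, and its restrictions to two half-lines more than $R$ apart are independent.

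Let $I_0$ consist of the first $p-R$ observed times, and put $I_{g+1}=I_g-\{p-s+1,\dots,p\}$. For $g<G_0$ we have $|I_g|\le p-s$, so $I_{g+1}$ lies entirely before $I_g$. Hence the blocks $x_{I_{G_0}},\dots,x_{I_0}$ evolve by the same rule as the generations. Couple the two using common uniform variables. The largest single-site disagreement probability contracts by a factor $\delta$ per generation, so
$$d_{\rm TV}(x_{I_0},y_{I_0})\le p\delta^{G_0}\le c.\tag{6}$$

For $T=\{t_1,\dots,t_r\}$, conditional independence and stationarity give
$$\mathbb E\prod_{t\in T}(y_t^{(g+1)}-\mu)=\mathbb E\prod_{t\in T}(\theta*y^{(g)})_t=\sum_{\mathbf k:\,k_1=0}A_r(\theta)(\mathbf k)\;\mathbb E\prod_{l=1}^ry^{(g)}_{t_l-k_l}.$$
The last sum has at most $(2s)^{r-1}$ terms, and its coefficients have absolute sum at most $1$. Put $m(T)=\mathbb E\prod_{t\in T}(y_t-\mu)$, and use primes for $\theta^{\sigma'}$. The first equality gives $|m(T)|\le\delta^{|T|}$. Induction over the $G_0$ generations, using (5), gives
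$$|m(T)-m'(T)|\le Cs^{2j}2^{-G}\le\delta^{2j+2}\qquad(|T|\le2j+1).\tag{7}$$

**Step 3: Comparing the laws.** We use a one-dimensional polymer recursion, in the spirit of [11]. The density of $y_1,\dots,y_t$ relative to independent Bernoulli$(\mu)$ variables is
$$Z_t=\sum_{T\subset[1,t]}m(T)\chi_T,\qquad \chi_T=\prod_{u\in T}\frac{y_u-\mu}{\mu(1-\mu)}.$$
Set $Z_t=1$ for $t\le0$ and $\varrho_t=Z_t/Z_{t-1}$. All conditional spiking probabilities are within $\delta$ of $\mu$, so $|\varrho_t-1|\le\delta/\mu$. The function $m$ factorizes across gaps larger than $R$. Splitting at the last such gap gives
$$\varrho_t-1=\sum_Tm(T)\chi_T\prod_{u=\min T-R}^{t-1}\varrho_u^{-1},$$
where $T\subset[1,t]$ has maximum $t$ and consecutive gaps at most $R$. There are at most $R^{k-1}$ such sets of size $k$. For each, the product has at most $kR$ factors and is at most $2^k$.

Fix a realization on a block of length $p-R$. Let $E=\max_t|\varrho_t-\varrho'_t|$ and $\Delta_k=\sup_{|T|=k}|m(T)-m'(T)|$. Subtracting the two recursions yields
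$$E\le\sum_{k\ge1}R^{k-1}\mu^{-k}\big(2^k\Delta_k+kR\,2^{k+1}\delta^kE\big).$$
The coefficient of $E$ on the right is at most $1/2$. By (7) and $\Delta_k\le2\delta^k$, we obtain $E\le C(R\delta)^{2j+2}$. The chain rule bounds the Kullback–Leibler divergence between $y_{I_0}$ and $y'_{I_0}$ by $Cp(R\delta)^{4j+4}$. By (3), (6) and Pinsker's inequality, $d_{\rm TV}(x_{I_0},x'_{I_0})$ tends to $0$ with $c$.

Now suppose that $\sigma$ and $\sigma'$ differ only at $i$. Each of the remaining $R$ initial samples contributes at most $C\delta^2$ to the conditional divergence. Each of the last $n$ samples contributes at most $C\,\mathbb E(f_i*x)_t^2\le C\beta^2$, by Proposition 1(i). The total variation distance between the two full records is therefore at most
$$d_{\rm TV}(x_{I_0},x'_{I_0})+C\sqrt{R\delta^2+c_1}\le1/200,$$
once $c_1$ and $c$ are small enough.

**Step 4: A hypercube argument.** Following Assouad's method, take $\sigma$ uniform. Let $q=\widehat\theta/\|\widehat\theta\|_2$, with $q=0$ if $\widehat\theta=0$. Cauchy–Schwarz, applied to the difference of the laws given $\sigma_i=\pm1$, gives
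$$\mathbb E\,\sigma_i\langle q,f_i\rangle\le\big(\mathbb E\langle q,f_i\rangle^2/200\big)^{1/2}.$$
Summing over $i$, we get $\mathbb E\langle q,\theta^\sigma\rangle\le\beta\sqrt{D/200}$.

On the other hand, $\|\widehat\theta-\theta\|_2\le\frac34\|\theta\|_2$ implies $\langle q,\theta\rangle\ge\frac{\sqrt7}4\|\theta\|_2$. If this event had probability at least $3/4$ for every $\sigma$, then
$$\mathbb E\langle q,\theta^\sigma\rangle\ge\Big(\frac{3\sqrt7}{16}-\frac14\Big)\frac{\beta\sqrt D}{2}>\frac{\beta\sqrt D}{10},$$
a contradiction. ∎

***Remark.*** If the initial law does not depend on $\theta$ and $s\le\sqrt n$, take $D=s$ and let the $f_i$ be $\beta$ times coordinate vectors. Neighboring laws have divergence at most $Cc_1$, and Step 4 gives $\mathcal R_\varepsilon^2\ge cs/n$.

### D. Proof of Theorem 2

A pruned shell has $C_1/\sqrt n\le\rho_i\le C_1\sqrt{\ell/n}$. Since $\eta\le C\sqrt{\ell^5/p}$, the hypotheses imply $\rho_i+\eta\rho_i^{-2j}\le\ell^{-(3j+4)}$. Lemma 1 then gives $\log|\mathcal N_i|\le C_2H$. For an unpruned shell, a volume bound gives $\log|\mathcal N_i|\le s\log(Cp/\varepsilon_1)$. After enlarging $C_2$ independently of $C_1$, both cases yield
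$$\log|\mathcal N_i|\le C_2\,n\rho_i^2/C_1^2.\tag{8}$$

Define
$$\|\vartheta\|_n^2=\frac1n\sum_{t=1}^n(\vartheta*z)_t^2,\qquad Z(\vartheta)=\frac1n\sum_{t=1}^n\xi_t(\vartheta*z)_t.$$
By Proposition 1(ii) and a union bound, the following hold with probability at least $1-C/p$:

- The true kernel is not deleted.
- We have $|\bar x-\pi_\star|\le C\sqrt{\log p/n}$.
- Every entry of the matrix defining $\|\cdot\|_n^2$ is within $C\sqrt{\log p/n}$ of the corresponding covariance.

As $s\sqrt{\log p/n}$ is small, the last property gives $c\|\vartheta\|_2\le\|\vartheta\|_n\le C\|\vartheta\|_2$ for all $2s$-sparse $\vartheta$.

Given the initial segment, the nets are fixed and $(\vartheta*z)_t$ is predictable. Hoeffding's exponential supermartingale therefore gives, for $\vartheta\in\mathcal N_i$, the conditional bound
$$\mathbb P\big(|Z(\vartheta)|>\varepsilon_1^2\rho_i^2,\ \|\vartheta\|_n\le C\rho_i\big)\le2\exp(-c\varepsilon_1^4n\rho_i^2).$$
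Use (8) and $n\rho_i^2\ge4^iC_1^2\log p$, and take $C_1$ large. Outside a further event of probability $C/p$, we have $|Z(\vartheta)|\le\varepsilon_1^2\rho_i^2$ for every $i$ and every $\vartheta\in\mathcal N_i$.

Next, $z_t=\xi_t+(\theta*z)_t+\beta_0$ with $\beta_0=(1-\sum_k\theta_k)(\pi_\star-\bar x)$. Hence
$$\mathfrak L(\vartheta)-\mathfrak L(\theta)=\|\vartheta-\theta\|_n^2-2Z(\vartheta-\theta)+O(|\beta_0|\,\|\vartheta-\theta\|_n).$$
Let $\theta\in\mathcal S_i$ and $\widehat\theta\in\mathcal N_k$. Comparing $\widehat\theta$ with the point of $\mathcal N_i$ nearest to $\theta$ gives
$$\|\widehat\theta-\theta\|_2\le C\varepsilon_1(\rho_i+\rho_k)+C|\beta_0|.$$
Finally, $\rho_i+\rho_k\le4\|\theta\|_2+2\|\widehat\theta-\theta\|_2+2\rho_0$. Taking $\varepsilon_1=c\varepsilon$ and rearranging proves the theorem. ∎

### E. Proof of Corollary 1

Choose $\alpha_0$ so that $(2j+2)(1-5\alpha_0)>\gamma$ and $(6j+13)\alpha_0<1$. For $j\ge2$, also require $2j+(6j+13)\alpha_0<\gamma$. Both theorems then apply for large $n$, and $\log p\le s^{1/j}$. ∎

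## Appendix B: Proofs of Proposition 1 and Lemma 1

### A. Proof of Proposition 1

The claims about the mean follow from stationarity and $|\lambda_t-\mu|\le\|\theta\|_1$. The innovations are uncorrelated, with variance in $[\pi_{\min}/2,1/4]$. The process $x-\pi_\star$ is obtained from them by the filter $(1-\widetilde\theta)^{-1}$, and $1/2\le|1-\widetilde\theta|\le3/2$. This proves (i).

For (ii) we use the coupling method for concentration [12]. Continue a common past from $x_t=0$ and from $x_t=1$, using the same uniform variables. By induction, the disagreement probability at time $t+d$ is at most $q_d$, where $q=\sum_{i\ge0}|\theta|^{*i}$ and $\|q\|_1\le2$.

The average in (ii) has bounded-difference constants $c_u$ with $\sum_uc_u^2\le r^2/N$. Its Doob martingale increment at time $t$ has conditional range at most $\sum_dq_dc_{t+d}$. By Young's inequality, the squares of these ranges sum to at most $4r^2/N$. The martingale converges to the mean as $t\to-\infty$, since the finite chain of histories is irreducible and aperiodic. The Azuma–Hoeffding inequality gives (ii). ∎

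### B. Proof of Lemma 1

We may assume that $\mathcal C$ is nonempty. We may also assume that $s$ exceeds any given constant depending on $\varepsilon_1$, because otherwise the volume bound suffices. Put $L=\lfloor p/(20s)\rfloor$ and $J=(p-M,p]$, so that $M/L\le40/s^3$.

For a sequence $v$, let $w_v(d)=\sum_kv_kv_{k+d}$ and $w_v^+(d)=w_v(d)\mathbf 1_{d>0}$. Call a tuple *distinct* if it has no repeated entry.

**Proposition 2.** *Under these assumptions there are an integer $W\ge L$, a map $\theta\mapsto v$ from $\mathcal C$ onto a set $\mathcal V$, and symmetric arrays $V_r$ on $\mathbb Z^{r-2}$, for $r\in\{4,2j\}$, with the following properties.*

*(a) Each $v\in\mathcal V$ is $2s$-sparse, is supported in $(p-W,p]$, and has $\|v\|_2\le2$. All members of $\mathcal V$ agree outside $J$, and $\|\theta-\theta'\|_2\le\rho(\|v-v'\|_2+C/s)$.*

*(b) We have $\|V_r\|_2\le C$. The support of $V_r$ consists of at most $Cs^{r-2}$ distinct tuples, with entries in $[-rp,-1]$.*

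*(c) Define*
$$N_r(h)(\mathbf t)=\sum_{l\ne l'}h(t_l-t_{l'})\,V_r\big((t_i-t_{l'})_{i\ne l,l'}\big),\qquad B_r(v)=A_r(v)-N_r(w_v^+).$$
*For all $v,v'\in\mathcal V$,*
$$\sum_{\mathbf t}|B_r(v)(\mathbf t)-B_r(v')(\mathbf t)|\le C/s,\tag{9}$$
*where the sum is over translation classes of distinct $r$-tuples of span at most $W+L$.*

The proof is in Appendix C. By (b), $N_r(w_v^+)$ vanishes on tuples that are not distinct.

**Step 1: A relation between two frequencies.** The *label* of $v$ at $\omega$ is the triple $\big(\widetilde v(\omega),\widetilde{w_v^+}(\omega),\|v\|_2^2\big)$, rounded to precision $s^{-2}$. There are at most $s^C$ labels. Fix $\omega,\omega'$, and put $X=|\widetilde v(\omega)|$ and $Y=|\widetilde v(\omega')|$. We claim that, on $\mathcal V$,
$$X^2Y^2=\Psi_1+\Psi_2+O\big((1+X)(1+Y)\big),\tag{10}$$
where $\Psi_1$ depends on $v$ only through its label at $\omega$, and $\Psi_2$ only through its label at $\omega'$.

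Let $\phi$ equal $1$ on $[0,W]$, equal $0$ on $[W+L,\infty)$, and be linear in between. Put $(\omega_1,\dots,\omega_4)=(\omega,-\omega,\omega',-\omega')$. Sum $B_4(v)(\mathbf t)$ against $\phi(\operatorname{span}\mathbf t)\exp(\mathrm i\sum_l\omega_lt_l)$ over translation classes of distinct tuples. By (9), the result is constant on $\mathcal V$ up to $O(1)$.

The contribution of $A_4$ is the sum of $\prod_lv_{k_l}e^{\mathrm i\omega_lk_l}$ over distinct $\mathbf k$. Apply inclusion–exclusion over partitions of the four indices. Every block with at least two indices gives a bounded factor, so this contribution equals
$$X^2Y^2-\|v\|_2^2(X^2+Y^2)+O\big((1+X)(1+Y)\big).$$

In the $(l,l')$ term of $N_4$, normalize $t_{l'}=0$ and write $t_l=d$. The term becomes $\sum_{d>0}w_v(d)e^{\mathrm i\omega_ld}F(d)$, where
$$F(d)=\sum_{t,t'<0}V_4(t,t')\,e^{\mathrm i(\omega_mt+\omega_{m'}t')}\,\phi\big(d-\min(t,t')\big)$$
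and $m,m'$ are the remaining indices. This formula defines $F$ for $d\ge0$; set $F(d)=F(0)$ for $d<0$. The function $F$ does not depend on $v$. Since $\|V_4\|_1\le Cs$, it is bounded by $Cs$ and has Lipschitz constant at most $Cs/L$. The term equals
$$F(0)\,\widetilde{w_v^+}(\omega_l)+\sum_{k,k'}v_kv_{k'}e^{\mathrm i\omega_l(k-k')}\big(F(k-k')-F(0)\big).$$
Inside $F$, replace every index belonging to $J$ by $p$. The error is at most $C\|v\|_1^2Ms/L=O(1)$. Because $v$ is fixed outside $J$, the double sum is now a fixed affine function of $\widetilde v(\omega_l)$ and its conjugate, with coefficients $O(s^{3/2})$. The whole term is therefore determined up to $O(1)$ by one of the two labels. This proves (10), which also remains valid when $X$ and $Y$ are read from the labels.

**Step 2: Confining the Fourier magnitudes.** We use a counting argument of Alon et al. [13]. Take a frequency grid with $O(p^2)$ points and spacing at most $p^{-2}$. A *split* is a grid frequency together with two labels whose first components have moduli at least $C_4$ apart. There are $S\le p^C$ possible splits. A family *realizes* a split if both labels occur in the family at that frequency. It is *separated* if every pair of its members realizes a split.

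Suppose that all members of $\mathcal F_0$ have one label of a split, and all members of $\mathcal F_1$ have the other. Then $\mathcal F_0$ and $\mathcal F_1$ cannot realize a common split. Otherwise there would be four vectors carrying all four combinations of labels, and the alternating sum of (10) would give
$$|X_1^2-X_0^2|\,|Y_1^2-Y_0^2|\le C(1+X_0+X_1)(1+Y_0+Y_1).$$
This is impossible when $|X_1-X_0|,|Y_1-Y_0|\ge C_4$ and $C_4$ is large.

A separated family with at least $2(2S)^i$ members realizes at least $2^i$ splits. This is clear for $i=0$. For $i\ge1$, arrange the family in pairs. At least $2(2S)^{i-1}$ pairs realize the same split. Its two sides each realize $2^{i-1}$ splits by induction, and they have none in common. Since $2^i\le S$, every separated family has at most $\exp(C\log^2p)$ members.

Choose a maximal separated family. It divides $\mathcal V$ into at most $\exp(C\log^2p)$ cells, each with a center $v_0\in\mathcal V$ such that
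$$\sup_\omega\big||\widetilde v(\omega)|-|\widetilde v_0(\omega)|\big|\le C\tag{11}$$
throughout the cell. The bound extends from the grid because $|\widetilde v|$ has Lipschitz constant at most $Cp\sqrt s$. As $\widetilde{w_v}=|\widetilde v|^2$, Parseval's identity gives
$$\|w_v-w_{v_0}\|_2\le C.\tag{12}$$

**Step 3: Subdividing a cell.** Fix a cell and put $r=2j$. For a large constant $Q$, to be chosen in terms of $\varepsilon_1$, set
$$\tau=(Q^4s)^{-1/r},\qquad \nu=Q\sqrt s\,\tau .$$
Then $\nu\tau^{j-1}=1/Q$, and $1\le\nu\le\sqrt s$ for large $s$. The constants $C$ below do not depend on $Q$.

Let $\mathcal E(\omega)=\sup|\widetilde v(\omega)-\widetilde{v'}(\omega)|$, where $v,v'$ range over the cell. By (11), $\|\mathcal E\|_{L^2}\le C$. Also $\mathcal E\le C\sqrt s$, and its Lipschitz constant is at most $CM\sqrt s$, since the differences are supported in $J$.

Jackson's theorem approximates a periodic $1$-Lipschitz function uniformly within $C/m$ by a trigonometric polynomial of degree $m$. Hence there is a real even sequence $\psi$, supported in $[-CMs,CMs]$, such that $\widetilde\psi$ is within $s^{-1/2}$ of $\min(1,\nu/\mathcal E)$. The set $\{\mathcal E>\nu\}$ has measure at most $C/\nu^2$, so $\|1-\widetilde\psi\|_{L^2}\le C/\nu$. For $v,v'$ in the cell, put $\Delta=v-v'$ and $g=\psi*\Delta$. Then
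$$\|g\|_2\le C,\qquad\|\widetilde g\|_\infty\le C\nu,\qquad \operatorname{span}(\operatorname{supp}g)\le L.\tag{13}$$

We next control $V_r$ by finitely many linear functionals. Put $k=r-2$, and let $C_5>0$ be a constant bounding $\|V_r\|_2$. Consider vectors $y$ supported in $[-rp,-1]$ with
$$\|y\|_2\le1,\qquad|\langle V_r,y^{\otimes k}\rangle|>2C_5\tau^{k/2}.$$
If $\mathcal Y$ is a finite set of such vectors whose pairwise inner products are at most $\tau$ in absolute value, then summing their tensor powers with suitable signs gives
$$2\tau^{k/2}|\mathcal Y|\le\big(|\mathcal Y|+|\mathcal Y|^2\tau^k\big)^{1/2}.$$
Thus $|\mathcal Y|\le\tau^{-k}$. Fix a maximal such set, and note that its members have squared norm greater than $\tau$. By maximality, any $y'$ in the unit ball with $|\langle y',y\rangle|\le\tau$ for all $y\in\mathcal Y$ satisfies
$$|\langle V_r,y'^{\otimes k}\rangle|\le2C_5\tau^{j-1}.\tag{14}$$

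Consider the following linear functionals of $\Delta\in\mathbb R^J$, for $t\in\mathbb Z$ and $y\in\mathcal Y$:
$$\nu(\Delta-g)_t,\qquad g_t,\qquad\langle g_{t+\cdot},v_0\rangle,\qquad\langle g_{t+\cdot},y\rangle.\tag{15}$$
Each has norm at most $C$, and at most $p^C$ of them are nonzero. The dual Sudakov inequality [14] implies that, for $m\ge2$ functionals of norm at most $1$, a Euclidean unit ball can be divided into $\exp(C\tau^{-2}\log m)$ sets on each of which every functional varies by at most $\tau$. We may therefore divide the cell into $\exp(C\tau^{-2}\log p)$ parts so that all quantities in (15) are at most $\tau$ in absolute value whenever $v,v'$ lie in the same part. The total number of parts is at most $\exp(C_2H)$.

**Step 4: Each part has small diameter.** Let $v,v'$ lie in one part, and define
$$\mathcal A(v)=\sum_{\mathbf t\ \rm distinct}A_r(v)(\mathbf t)\prod_lg_{t_l},\qquad f_u=\sum_tg_tv_{t+u},\qquad q_u=\Big(\sum_tg_t^2v_{t+u}^2\Big)^{1/2}.$$
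By inclusion–exclusion, the contribution of the shift $u$ to $\mathcal A(v)$ is $f_u^r+O(\sum_{i=2}^r|f_u|^{r-i}q_u^i)$. Since $r$ is even, this lies between $f_u^r/2-Cq_u^r$ and $2f_u^r+Cq_u^r$. Young's convolution inequality gives
$$\sum_uq_u^r\le\|g\|_r^r\|v\|_2^r\le C\tau^{r-2}\le C/Q^2.$$
It follows that $\mathcal A(v)\ge\langle g,v\rangle^r/2-C/Q^2$.

For the center $v_0$, (15) gives $|f_u|\le\tau$, and (13) gives $\sum_uf_u^2\le C\nu^2$. Hence $\mathcal A(v_0)\le C\nu^2\tau^{r-2}+C/Q^2\le C/Q^2$.

Put $h=w_v^+-w_{v_0}^+$. Apply (14) to constant multiples of the shifts of $g$, and then use (12) and (13). This gives
$$\Big|\sum_{\mathbf t}N_r(h)(\mathbf t)\prod_lg_{t_l}\Big|
=r(r-1)\Big|\sum_tg_t\langle h,g_{t+\cdot}\rangle\big\langle V_r,g_{t+\cdot}^{\otimes(r-2)}\big\rangle\Big|
\le C\tau^{j-1}\|g\|_2\|\widetilde g\|_\infty\|h\|_2\le\frac CQ .$$
By Hölder's inequality, the sum of $|\prod_lg_{t_l}|$ over one translation class is at most $\|g\|_r^r\le C$. Thus (9) implies $|\mathcal A(v)-\mathcal A(v_0)|\le C(Q^{-1}+s^{-1})$. We conclude that $\langle g,v\rangle^r\le C(Q^{-1}+s^{-1})$, and the same bound holds for $v'$. Finally,
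$$\|\Delta\|_2^2\le|\langle g,v\rangle|+|\langle g,v'\rangle|+\|\Delta\|_1\|\Delta-g\|_\infty\le C(Q^{-1}+s^{-1})^{1/r}+\frac CQ,$$
where we used $\sqrt s\,\tau/\nu=1/Q$. Choose $Q$, and then the lower bound on $s$, large enough. Proposition 2(a) shows that the corresponding kernels are within $\varepsilon_1\rho$ of each other. ∎

## Appendix C: Proof of Proposition 2

Put $\delta=\sqrt s\rho$. Then $\|\theta\|_1\le\delta$ on $\mathcal C$, $s\delta\le1$ and $\eta\le\delta^2$. Fix a reference kernel $\theta^0\in\mathcal C$.

Among the $s+1$ consecutive intervals of length $2L$ ending at $p-L$, one contains no nonzero coefficient of $\theta^0$. Call it $(P,P+2L]$, and put $W=p-P-2L$. Then
$$W\ge L,\qquad W+L\le P,\qquad P+W+L\le p-M.\tag{16}$$
For $\theta\in\mathcal C$, write $\theta=a+b$, where $a$ is supported on lags at most $P$ and $b$ on lags above $P$. Define
$$u_t=x_t-\mu-(a*x)_t=\xi_t+(b*x)_t.$$

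**Step 1: A bound on cumulants.** For a finite set $T$, let $\Lambda(T)$ be the sum, over all trees with vertex set $T$, of $\prod|\theta_{|t-t'|}|$, the product being over the edges $\{t,t'\}$. Suppose that each $Y_l$ is $x_{t_l}$ or $u_{t_l}$, and that the $u$'s occur at different times. Let $T$ be the set of times and $q=|T|$. We claim that, for $r\le2j$,
$$|\operatorname{cum}(Y_1,\dots,Y_r)|\le C\big(\Lambda(T)+\delta^q\big)\le C\delta^{q-1}.\tag{17}$$

First suppose that all variables are $x$'s, and use induction on $r$. The case $r=1$ is clear. If a time $t$ is repeated, then $x_t^2=x_t$ and the product formula for cumulants [15] give
$$\operatorname{cum}(x_t,x_t,\mathbf Y)=\operatorname{cum}(x_t,\mathbf Y)-\sum_{\mathbf Y=\mathbf Y_1\sqcup\mathbf Y_2}\operatorname{cum}(x_t,\mathbf Y_1)\operatorname{cum}(x_t,\mathbf Y_2).$$
If the time sets in a product meet only at $t$, their trees join to form a tree on $T$, and the remainder terms are $O(\delta^q)$. If they have another common point, the whole product is $O(\delta^q)$. This proves (17) for repeated times.

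If the times are distinct, let $t$ be the latest. The innovation $\xi_t$ is orthogonal to every function of the other variables, so
$$\operatorname{cum}(x_t,\mathbf Y)=\sum_k\theta_k\operatorname{cum}(x_{t-k},\mathbf Y).$$
The terms with $t-k\in T$ total at most $C(\Lambda(T)+\delta^q)$, by the repeated case. The others total at most $\delta\Sigma$, where $\Sigma<\infty$ is the supremum of the absolute cumulant over distinct $r$-tuples. Hence $\Sigma\le C\delta^{q-1}+\delta\Sigma$, which gives $\Sigma\le C\delta^{q-1}$ and proves (17).

For the general case, expand each $u_t$, and consider the term in which $a*x$ is chosen at the times in $I$. Each resulting cumulant involves all times in $T\setminus I$. Those that involve any further time contribute $O(\delta^{|I|}\delta^{q-|I|})$ in total. In the others, each $t\in I$ is attached by a coefficient of $a$ to a time in $T\setminus I$. These edges extend a tree on $T\setminus I$ to a tree on $T$, which proves (17).

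In particular, (17) and Proposition 1(i) give
$$\operatorname{cum}(x_{t_1},\dots,x_{t_r})=\kappa_r\mathbf 1_{t_1=\dots=t_r}+O(\delta).\tag{18}$$

**Step 2: Defining $v$.** By (18), for $k\ge1$,
$$\operatorname{cov}(x_k,x_0)=\sum_i\theta_i\operatorname{cov}(x_{k-i},x_0)=\kappa_2\theta_k+O(\delta^2).$$
The moment assumption therefore implies
$$\sum_{k\le p-M}|\theta_k-\theta^0_k|\le Cs\delta^2.\tag{19}$$
Define $v=\rho^{-1}\big(\theta^0\mathbf 1_{(p-W,p-M]}+\theta\mathbf 1_J\big)$. Then (a) holds. By the choice of the empty interval, we also have $\|b-\rho v\|_1\le Cs\delta^2$.

Let $\mathbf t$ be a distinct $r$-tuple of span at most $W+L$, with $2\le r\le2j$. By (16), all the variables $(b*x)_{t_l}$ are determined before its earliest time. Conditioning successively from the latest time gives $\mathbb E\prod_lu_{t_l}=\mathbb E\prod_l(b*x)_{t_l}$. The same holds for every subtuple, so the cumulants agree. By (18),
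$$\operatorname{cum}_\theta(u_{t_1},\dots,u_{t_r})=\kappa_r\rho^rA_r(v)(\mathbf t)+O(s\delta^{r+1}).\tag{20}$$

**Step 3: Comparing with the reference kernel.** Use a superscript $0$ for objects associated with $\theta^0$. By (16), the left side of (20) is a linear combination, of bounded total weight, of cumulants of $x$ with span at most $p-M$. We may therefore evaluate it under $\theta^0$, keeping the filter $a$, at a cost $O(\eta)$.

Write $u=u^0-h*x$, where $h=a-a^0$ and $\|h\|_1\le Cs\delta^2$ by (19). Expand by multilinearity and apply (17). The terms with $k\ge2$ factors $h*x$ are
$$O\big((s\delta^2)^k\delta^{\max(r-k-1,0)}\big)=O(s^2\delta^{r+1}).$$
In a term with one factor $h_dx_{t_l-d}$, the values of $d$ for which $t_l-d$ is not another entry of $\mathbf t$ contribute $O(s\delta^{r+1})$. Put
$$U(t'_1,\dots,t'_{r-2})=\operatorname{cum}_{\theta^0}(x_0,u^0_0,u^0_{t'_1},\dots,u^0_{t'_{r-2}}).$$
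Subtracting (20) for $\theta^0$ now gives
$$\kappa_r\rho^r\big(A_r(v)-A_r(v^0)\big)(\mathbf t)=-\sum_{l\ne l'}h_{t_l-t_{l'}}\,U\big((t_i-t_{l'})_{i\ne l,l'}\big)+O(s^2\delta^{r+1}+\eta).\tag{21}$$
For $r=2$ we have $U=\kappa_2+O(\delta)$, and hence
$$h_d=-\rho^2(w_v-w_{v^0})(d)+O(s^2\delta^3+\eta),\qquad1\le d\le W+L.\tag{22}$$

Now let $r\in\{4,2j\}$. Suppose that an argument $\mathbf t'$ of $U$ in (21) has a positive entry, and let $t$ be its largest entry. We may replace $u_t^0$ by $(b^0*x)_t$. All times in the latter precede the whole tuple, so (17) gives $U(\mathbf t')=O(\delta^{r-1})$.

For distinct $\mathbf t'$ with only negative entries, let $U^\circ(\mathbf t')$ be $U(\mathbf t')$ clipped to the interval with endpoints $\pm C\Lambda(\{0\}\cup\mathbf t')$. Here $\Lambda$ is formed from $\theta^0$, and $C$ is the constant in (17). Set $U^\circ=0$ elsewhere. Then $U-U^\circ=O(\delta^{r-1})$ at every argument occurring in (21).

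Define $V_r=U^\circ/(\kappa_r\rho^{r-2})$. For each labelled tree rooted at $0$, at most $(2s)^{r-2}$ placements of its other vertices have nonzero weight, and the squared weights sum to at most $(2\rho^2)^{r-2}$. Every edge has length at most $p$. This proves (b).

Finally, substitute (22) into (21) and use $|U^\circ|\le C\delta^{r-2}$. We obtain
$$|B_r(v)(\mathbf t)-B_r(v^0)(\mathbf t)|\le C\rho^{-r}(s^2\delta^{r+1}+\eta)\le Cs^{j+3}\zeta .$$
Each $B_r(v)$ is supported on at most $Cs^r\le Cs^{2j}$ translation classes. The sum in (9) is therefore at most $Cs^{3j+3}\zeta\le C/s$, which proves (c). ∎

## References

[1] A. Kazemipour, M. Wu, and B. Babadi, "Robust estimation of self-exciting generalized linear models with application to neuronal modeling," *IEEE Trans. Signal Process.*, vol. 65, 2017; arXiv:1507.03955.

[2] P. Pandit, M. Sahraee-Ardakan, A. A. Amini, S. Rangan, and A. K. Fletcher, "High-dimensional Bernoulli autoregressive process with long-range dependence," arXiv:1903.09631, 2019.

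[3] A. Kazemipour, S. Miran, P. Pal, B. Babadi, and M. Wu, "Sampling requirements for stable autoregressive estimation," arXiv:1605.01436, 2016.

[4] G. Ost and D. Y. Takahashi, "Sparse Markov models for high-dimensional inference," arXiv:2202.08007, 2022.

[5] J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop, and I. Dokmanić, "On minimal observation time for recovering latent Hawkes networks," arXiv:2605.08400, 2026.

[6] K. S. Lii and M. Rosenblatt, "Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes," *Ann. Statist.*, vol. 10, 1982.

[7] H.-D. Han, Z. Ding, and M. Zia, "A convex relaxation approach to higher-order statistical approaches to signal recovery," arXiv:1606.04794, 2016.

[8] A. S. Bandeira, P. Rigollet, and J. Weed, "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546, 2017.

[9] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multi-reference alignment," arXiv:1707.00943, 2017.

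[10] R. C. Bose and S. Chowla, "Theorems in the additive theory of numbers," *Comment. Math. Helv.*, vol. 37, 1962/63.

[11] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Comm. Math. Phys.*, vol. 103, 1986.

[12] J.-R. Chazottes, P. Collet, C. Külske, and F. Redig, "Concentration inequalities for random fields via coupling," *Probab. Theory Related Fields*, vol. 137, 2007.

[13] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, 1997.

[14] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[15] V. P. Leonov and A. N. Shiryaev, "On a method of calculation of semi-invariants," *Theory Probab. Appl.*, vol. 4, 1959.
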